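\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathds{R}}
\newcommand{\A}{\mathds{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sq}{\square}
\newcommand{\cl}[1]{\langle #1\rangle}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\bf\LARGE Minimax Estimation of Sparse Vector Autoregressive Models of Growing Order in All Operator Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Krampe and Paparoditis showed that thresholding an entrywise accurate estimator of a row- and column-wise sparse VAR$(p)$ model gives one common error bound in all induced norms $\|\cdot\|_l$. We sharpen their theorem by correcting the thresholded estimator in layers. The new bound depends on $l$ and on $p$. For $1<l<\infty$ it is smaller by a power of the sparsity divided by $\sqrt d$, once this ratio exceeds one; here $d$ is the dimension. For Gaussian processes we prove a matching lower bound. If $dp\le n^{1-\delta}$, or if the model is sufficiently sparse, this determines the minimax rate for every $l$, up to a constant for fixed $p$ and up to a factor $\sqrt{\log(ep)}$ in general. With $s$ non-zero coefficients per row and column, the spectral norm rate is $\min\{s,s^{1/2}d^{1/4},(dp)^{1/2}\}/\sqrt n$ apart from logarithms. The middle regime occurs only when the order grows, and in it the fastest rate is attained at $l=3/2$. No bound involves the $\|\cdot\|_1$ norm of an inverse covariance matrix.
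\end{abstract}

\section{Introduction}
Vector autoregressive (VAR) models are a standard description of the joint dynamics of several time series; see \cite{Lut}. When the number of series or of lags is large, they are usually fitted under sparsity assumptions, by the Lasso \cite{BM,KC} or by Dantzig-type estimators \cite{HLL,WW}. In high dimensions it matters in which norm the error is measured. Forecasting calls for control of the row sums of the error matrix, and second-order characteristics also call for control of its column sums. Krampe and Paparoditis \cite{KP} therefore introduced a sparsity class that restricts both rows and columns, and proved that thresholding gives consistency in all induced norms.

This paper asks how small the error can be made on that class. We first prove a deterministic extension of their thresholding theorem. We then construct initial estimators that meet its conditions, and show that the resulting rates are essentially optimal. The order $p$ may grow, and rows and columns may have different sparsity levels.

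Some notation is needed. For a matrix $B$, $\|B\|_l$ is the norm induced by the vector $\ell_l$ norm. Thus $\|B\|_\infty$ and $\|B\|_1$ are the largest absolute row and column sums. The largest absolute entry is $\|B\|_{\max}$ and the Frobenius norm is $\|B\|_F$. The Riesz--Thorin theorem \cite{BL} gives $\|B\|_l\le\|B\|_\infty^{1-1/l}\|B\|_1^{1/l}$ and
\begin{equation}\label{RT}
\|B\|_l\le\|B\|_1^{2/l-1}\|B\|_2^{2-2/l}\ \ (l\le2),\qquad
\|B\|_l\le\|B\|_\infty^{1-2/l}\|B\|_2^{2/l}\ \ (l\ge2).
\end{equation}
Soft thresholding, $S_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$, acts entrywise on vectors and matrices. We write $\wedge$ and $\vee$ for minimum and maximum, $\preceq$ for the semidefinite order, and set $0^0=0$.

We observe $X_1,\dots,X_n$ from a stable, stationary, $d$-dimensional VAR$(p)$ process
\begin{equation}\label{VAR}
X_t=\sum_{k=1}^pA_kX_{t-k}+\eps_t=AW_{t-1}+\eps_t .
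\end{equation}
Here $D=dp$, $A=(A_1,\dots,A_p)\in\R^{d\times D}$ and $W_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top$. Let $\Sigma_\eps=\var(\eps_t)$ and $\Gamma=\var(W_t)$, and let $f$ be the spectral density of $\{X_t\}$. If $\A$ and $\hat\A$ are the companion matrices of $A$ and of an estimator $\hat A$, then $\|\hat\A-\A\|_l=\|\hat A-A\|_l$. We can therefore work with the rectangular matrix $A$.

\section{Existing Error Bounds for Sparse VAR Models}\label{sec2}
Basu and Michailidis \cite{BM} limit the total number of non-zero coefficients and control the dependence through the extreme eigenvalues of $f$. Kock and Callot \cite{KC} and Han, Lu and Liu \cite{HLL} restrict each row separately, which leads to bounds in $\|\cdot\|_\infty$. To treat row and column restrictions together, let $q\in[0,1)$ and
\[
\mathcal M(q,s_1,s_2,M,p)=\Big\{A\in\R^{d\times D}:\ \max_i\sum_{j=1}^D|A_{ij}|^q\le s_1,\ \max_j\sum_{i=1}^d|A_{ij}|^q\le s_2,\ \|A\|_\infty\le M\Big\}.
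\]
The class $\mathcal M^{(1)}(q,s,M,p)$ of \cite{KP} is the subset with $s_1=s_2=s$, $\sum_k\|A_k\|_\infty\le M$ and $\max_k\|A_k\|_1\le M$. In their smaller class $\mathcal M^{(2)}(q,s,M,p)$, both column restrictions are imposed after summing over the lags.

Theorem~1 of \cite{KP} states that if $A\in\mathcal M^{(1)}(q,s,M,p)$ and $\|\tilde A-A\|_{\max}\le\lambda$, then thresholding $\tilde A$ at level $\lambda$ gives
\begin{equation}\label{KPbound}
\|\hat\A-\A\|_l\le Cs\lambda^{1-q}\qquad\text{for all }l\in[1,\infty].
\end{equation}
Two features of this result leave room for improvement.

The first is the size of $\lambda$. With the Lasso as initial estimator, the bound obtained in \cite{KP} contains $s^{1+(1-q)/2}$ in place of $s$. With the Dantzig estimator, $\lambda$ carries the factor $\|\Gamma^{-1}\|_1(\sum_{j\ge0}\|\A^j\|_2)^2$, whose second part is at least $p^2$. The first part can be of order $\sqrt d$ even for well-conditioned white noise: take $\Sigma_\eps^{-1}=I_d+U/(2\sqrt d)$ with $U$ a symmetric Hadamard matrix. Later work has related restrictions. The robust estimator of Wang and Tsay \cite{WT} needs few moments, but its entrywise bound again contains $\|\Gamma^{-1}\|_1$. Online debiasing \cite{DJM} constrains the $\ell_1$ norms of the rows of an approximate inverse of $\Gamma$. The entrywise bounds of \cite{VLV} concern symmetric VAR$(1)$ matrices.

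The second is that \eqref{KPbound} does not depend on $l$. For sparse covariance matrices, Cai and Zhou \cite{CZ} showed that the analogous bound is optimal for all $l$. They assume $d\ge n^\beta$ with $\beta>1$, together with a condition that keeps the effective number of entries per row below $\sqrt d$. Klopp and Tsybakov \cite{KT} give minimax rates for row-sparse rectangular matrices, but in mixed rather than induced norms. We know of no earlier result on how the optimal error in \eqref{VAR} depends on $l$ and $p$.

\section{A Layered Thresholding Estimator for VAR Time Series}
Thresholding erases small coefficients. Suppose that $A$ consists of an $m\times m$ block of entries equal to $\lambda/2$ and that $\|\tilde A-A\|_{\max}\le\lambda/2$. Thresholding at level $\lambda$ then returns zero, and the error is $m\lambda/2$ in every induced norm. Hence \eqref{KPbound} cannot be improved for that estimator. Such coefficients may nevertheless be visible jointly. To detect them we use the norm
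\[
\|B\|_\sq=\max\{\|B'\|_2:\ B'\text{ consists of }d\text{ columns of }B\},\qquad B\in\R^{d\times D}.
\]

Take levels $0=\lambda_0<\lambda_1<\dots<\lambda_J$ and tolerances $\infty\ge\nu_0\ge\dots\ge\nu_{J-1}>0$, and put $T_j=S_{\lambda_j}-S_{\lambda_{j+1}}$. The part of an initial estimator $\tilde A$ discarded by $S_{\lambda_J}$ is $\sum_{j<J}T_j(\tilde A)$. We add back a denoised version of each layer:
\begin{equation}\label{est}
\hat A=S_{\lambda_J}(\tilde A)+\sum_{j=0}^{J-1}\hat F_j,\qquad
\hat F_j\in\operatorname*{argmin}_F\Big\{\frac{\|F\|_\infty}{s_1}\vee\frac{\|F\|_1}{s_2}:\ \|F-T_j(\tilde A)\|_\sq\le2\nu_j\Big\}.
\end{equation}
Only the ratio $s_1/s_2$ enters, and it equals one for the classes of \cite{KP}. For $r>0$, let $\cl r=(r\vee1)\wedge p$ and $\phi(r)=\sqrt{r\cl r}$, and define
\[
\Psi_l(\alpha,\beta,\nu)=\max_{1/d\le r\le D}r^{-1/l}\min\{\alpha,\ \beta r,\ \nu\phi(r)\}.
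\]
This function is non-decreasing in each argument, homogeneous of degree one, and at most $\alpha^{1-1/l}\beta^{1/l}$.

\begin{thm}\label{thm.det}
Let $A\in\mathcal M(q,s_1,s_2,M,p)$. On every subset of the sample space on which
\begin{equation}\label{cond}
\|\tilde A-A\|_{\max}\le\lambda_J\quad\text{and}\quad\|S_{\lambda_j}(\tilde A-A)\|_\sq\le\nu_j,\quad0\le j<J,
\end{equation}
the estimator \eqref{est} satisfies, for all $l\in[1,\infty]$,
\[
\|\hat\A-\A\|_l\le16\sum_{j=0}^{J-1}\Psi_l\big(s_1\lambda_{j+1}^{1-q},\,s_2\lambda_{j+1}^{1-q},\,\nu_j\big).
\]
\end{thm}

For $J=1$ and $\nu_0=\infty$ we have $\hat F_0=0$, and the theorem reduces to \eqref{KPbound} for soft thresholding. A finite $\nu_0$ produces the polynomial gains described below. The further layers remove logarithms of $d$.

The programs in \eqref{est} are convex. Since $\|B\|_\sq\le\|B\|_2\le\sqrt p\|B\|_\sq$, their constraints can be replaced by $\|F-T_j(\tilde A)\|_2\le2\sqrt p\,\nu_j$ at the cost of a factor $\sqrt p$. For fixed $p$, semidefinite programs therefore suffice. For growing $p$ we do not claim a polynomial running time.

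\medskip
Theorem~\ref{thm.det} needs no distributional assumption. For the remaining results we impose the following one, in the spirit of \cite{BM}.
\begin{itemize}
\item[(G)] The $\eps_t$ are i.i.d.\ centered Gaussian, and $\kappa^{-1}I_d\preceq2\pi f(\omega)\preceq\kappa I_d$ for all $\omega$.
\end{itemize}
The matrix $\Sigma_\eps$ is unknown, and neither it nor its inverse has to be sparse. Throughout, $d\ge4$, $s_1,s_2,M\ge1$, $\kappa\ge2$, $\gamma\ge2$ and $\delta\in(0,1)$. The positive constants $c,C,n_0$ depend only on $(q,M,\kappa,\gamma,\delta)$. In particular, they do not depend on $p$ or $l$.

Both of our initial estimators have the form $\tilde A=\sum_tX_tz_t^\top$, where the instrument $z_t\in\R^D$ is a function of $X_1,\dots,X_{t-1}$. By \eqref{VAR},
\begin{equation}\label{IV}
\tilde A-A=Z-AQ,\qquad Z=\sum_t\eps_tz_t^\top,\qquad Q=I_D-\sum_tW_{t-1}z_t^\top .
\end{equation}
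The use of predictable weights to keep $Z$ a martingale is due to \cite{DMST,DJM}. We choose the weights in stages, each of which reduces the residual $Q$ left by its predecessors. Let $Q_h$ be the residual after stage $h$, with $Q_0=I_D$. Where no value is specified, $z_t=0$.

For the first estimator, $\tilde A^{(1)}$, put $\rho=1-\kappa^{-2}$, $H=\lceil\kappa^2\log n\rceil$ and $x=(\gamma+5)\log D$. Starting at time $p+1$, take successive intervals $\mathcal I_1,\dots,\mathcal I_H$ of lengths $n_h=\lfloor n/(4h^2)\rfloor$, separated by gaps of length $\lfloor n/(4H)\rfloor$. With $\tau_0=0$ and $\tau_h=\tau_{h-1}+4\rho^{h-1}\sqrt{hx/n_h}$, set
\[
z_t=(\kappa n_h)^{-1}S_{\tau_{h-1}}(Q_{h-1})^\top W_{t-1},\qquad t\in\mathcal I_h .
\]
This is a Neumann series for $\Gamma^{-1}$ in which thresholding removes the sampling noise at every step.

\begin{prop}\label{prop.max}
Let (G) hold, $\|A\|_\infty\le M$, $p\log d\le n^{1-\delta}$ and $n\ge n_0$. Then $\|\tilde A^{(1)}-A\|_{\max}\le C\sqrt{\log(D)/n}$ with probability at least $1-D^{-\gamma}$.
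\end{prop}

The second estimator, $\tilde A^{(2)}$, is meant for $D\le n^{1-\delta}$. Now put $H=\lceil6/\delta\rceil$, $N=\lfloor n/(2H+2)\rfloor$, $\eta=n^{-\delta/4}$ and $v_h=4\kappa\eta^{2h-2}/N$. Starting at time $p+1$, take successive intervals $\mathcal I_0,\mathcal I_1,\mathcal J_1,\dots,\mathcal I_H,\mathcal J_H$ with $|\mathcal I_h|=N$ and $|\mathcal J_h|=D$. Let $\Theta$ be the Moore--Penrose inverse of $N^{-1}\sum_{t\in\mathcal I_0}W_{t-1}W_{t-1}^\top$. Stage $h\ge1$ consists of $\mathcal I_h$ and $\mathcal J_h$. For $t\in\mathcal I_h$, set
\[
z_t=N^{-1}Q_{h-1}^\top\Theta W_{t-1},
\]
unless this would violate $\sum_{u\in\mathcal I_h,u\le t}z_uz_u^\top\preceq v_hI_D$, in which case $z_t=0$. On $\mathcal J_h$, let $z_t$ run through the columns of $(v_hI_D-\sum_{u\in\mathcal I_h}z_uz_u^\top)^{1/2}$. Completing a conditional variance in this way is a familiar device in martingale limit theory; see \cite{Bol}.

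\begin{prop}\label{prop.gauss}
Let (G) hold, $D\le n^{1-\delta}$ and $n\ge n_0$. Then $\tilde A^{(2)}=A+Z+R$, where the columns of $Z$ are i.i.d.\ $N(0,v\Sigma_\eps)$ with $v=\sum_hv_h\in[c/n,C/n]$, and $P(\|R\|_F>\kappa/n)\le D^{-\gamma}/2$.
\end{prop}

To state the rates, define the effective sparsities $k_1=s_1n^{q/2}\wedge D$ and $k_2=s_2n^{q/2}\wedge d$, and let
\begin{gather}
a(r)=\min\{k_1,\ k_2r,\ \sqrt d\,\phi(r)\},\qquad\Lambda(r)=\log\frac{e\sqrt d\,\phi(r)}{a(r)},\nonumber\\
\psi_l=\frac1{\sqrt n}\max_{1/k_2\le r\le k_1}r^{-1/l}\,a(r)\,\Lambda(r)^{(1-q)/2}.\label{psi}
\end{gather}
On this range of $r$ we have $a(r)\ge1$, $a(r)/r\ge1$ and $1\le\Lambda(r)\le\log(ed)$. Closed forms are given in Section~\ref{sec31}.

\begin{thm}\label{thm.upper}
Let (G) hold, $A\in\mathcal M(q,s_1,s_2,M,p)$ and $n\ge n_0$. For suitable levels and tolerances, which do not depend on $q,s_1,s_2$ or $l$, each of the following bounds holds for all $l\in[1,\infty]$ simultaneously with probability at least $1-D^{-\gamma}$.
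\begin{itemize}
\item[(i)] If $dp\le n^{1-\delta}$, the estimator \eqref{est} based on $\tilde A^{(2)}$ satisfies
\[
\|\hat\A-\A\|_l\le C\sqrt{\log(ep)}\;\psi_l .
\]
\item[(ii)] If $p\log d\le n^{1-\delta}$, the estimator $\hat A=S_{\lambda_1}(\tilde A^{(1)})$ satisfies
\[
\|\hat\A-\A\|_l\le Cs_1^{1-1/l}s_2^{1/l}\{\log(dp)/n\}^{(1-q)/2}.
\]
If also $k_1k_2/\cl{k_1/k_2}\le d^{1-\delta}$, the right-hand side is at most $C\sqrt{\log(ep)}\,\psi_l$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm.lower}
Assume $s_1\{\log(ed)/n\}^{(1-q)/2}\le M$ and, if $d>n$, the same inequality for $s_2$. Then, for every $l\in[1,\infty]$ and every estimator,
\[
\sup P\big(\|\hat\A-\A\|_l\ge c\,\psi_l\big)\ge1/4,
\]
where the supremum is over the processes with (G), $\Sigma_\eps=I_d$ and $A\in\mathcal M(q,s_1,s_2,M,p)$. If $s_1=s_2=s$, it may be restricted to $A\in\mathcal M^{(2)}(q,s,M,p)$.
\end{thm}

The assumption of Theorem~\ref{thm.lower} says that the rate in \eqref{KPbound} is no worse than the trivial bound $M$. Under it, $\psi_l$ is the minimax rate up to the factor $\sqrt{\log(ep)}$, both in case (i) and under the additional condition in (ii). The same rate then applies to $\mathcal M^{(1)}$ and to $\mathcal M^{(2)}$.

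\subsection{The effects of sparsity, order and norm on the error bounds}\label{sec31}
Let $s_1=s_2=s$ and $k=sn^{q/2}\le d$. If $k^2\le d^{1-\delta}$, then $\psi_l$ is of order $s\{\log(d)/n\}^{(1-q)/2}$ for all $l$. In this range the gain over the bounds of Section~\ref{sec2} is the removal of $\|\Gamma^{-1}\|_1$, of the powers of $p$ and of the additional power of $s$.

Suppose next that $\xi=k/\sqrt d\ge1$, and ignore logarithmic factors. The bound \eqref{KPbound} is then at best $\xi\sqrt{d/n}$. The function $a(r)$ is a piecewise power with corners at $\xi^{-2}$, $1$, $\xi\wedge p$ and $\xi^2/(\xi\wedge p)$. Evaluating \eqref{psi} at these corners gives
\begin{equation}\label{closed}
\psi_l\approx\sqrt{\frac dn}\,\max\big\{\xi^{2/l-1},\ (\xi\wedge p)^{1-1/l},\ \xi^{1-2/l}(\xi\wedge p)^{1/l}\big\}.
\end{equation}
For every $1<l<\infty$ this improves \eqref{KPbound} by a positive power of $\xi$. For $p=1$ the maximum equals $\xi^{|2/l-1|}$, which is unchanged when $l$ is replaced by its conjugate exponent. For $p\ge\xi$ it equals $\xi^{(2/l-1)\vee(1-1/l)}$. The symmetry is then lost, the minimum moves from $l=2$ to $l=3/2$, and further lags cost only logarithms.

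\section{Examples}
Both examples use strict sparsity, $q=0$, and omit logarithmic factors.

\subsection{Example 1}
For $s_1=s_2=s\le d$, the spectral norm rate is $\min\{s,s^{1/2}d^{1/4},(dp)^{1/2}\}/\sqrt n$. The first term is the thresholding rate and the last is the rate without sparsity. If $d$, $p$ and $s$ are all of order $n^{2/5}$, both equal $n^{-1/10}$. The minimax rate is $n^{-1/5}$ for $l=2$ and $n^{-7/30}$ for $l=3/2$.

\subsection{Example 2}
The choice $s_2=d$ gives the purely row-wise sparsity of \cite{KC,HLL}. Section~2 of \cite{KP} asks what can be achieved in $\|\cdot\|_1$ in this setting. For $dp\le n^{1-\delta}$ and $s_1$ as in Theorem~\ref{thm.lower}, the minimax rate is $d/\sqrt n$, whatever the value of $s_1$. In the spectral norm it is $\sqrt{d/n}$ as long as $s_1\le\sqrt d$.

\subsection{Conclusions}
Thresholding a suitable initial estimator is essentially optimal when the effective sparsity is well below $\sqrt d$. Above this level the discarded entries carry useful information, and the optimal rate depends on the norm and on the order.

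The stochastic results are limited to Gaussian innovations, whereas Corollary~2 of \cite{KP} allows finitely many moments. The exact power of $\log p$ also remains open, as does the optimal rate in the range where both $dp>n^{1-\delta}$ and $k^2>d^{1-\delta}$. For fixed $p$, under the assumption of Theorem~\ref{thm.lower} and with $\delta$ arbitrarily small, this range reduces to $d=n^{1+o(1)}$, $k=n^{1/2+o(1)}$.

\section{Proofs}
We begin with the matrix inequality behind Theorem~\ref{thm.det}.

\begin{lem}\label{lem.norm}
If $\Delta\in\R^{d\times D}$ satisfies $\|\Delta\|_\infty\le\alpha$, $\|\Delta\|_1\le\beta$ and $\|\Delta\|_\sq\le\nu$, then $\|\Delta\|_l\le4\Psi_l(\alpha,\beta,\nu)$ for all $l\in[1,\infty]$.
\end{lem}

\begin{proof}
By monotonicity we may assume that $\Delta\ne0$ and that $\alpha,\beta,\nu$ equal the three norms. Then
\begin{equation}\label{rel}
\nu^2\le\alpha\beta,\qquad\beta\le\sqrt d\,\nu,\qquad\alpha\le p\sqrt d\,\nu,\qquad1/d\le\alpha/\beta\le D.
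\end{equation}
Put $\theta=1/l$. Call a pair $(a,b)$ of positive numbers admissible if $a\le\alpha$, $b\le\beta$, $1/d\le a/b\le D$, and either $ab\le\nu^2$ or both $b\le\nu$ and $ab\le p\nu^2$. With $r=a/b$, the last requirement reads $a\le\nu\phi(r)$. Hence $a^{1-\theta}b^\theta\le\Psi_l(\alpha,\beta,\nu)$ for admissible pairs.

Let $h=\cl{\alpha/\nu}$ and $H=\lceil h\rceil\le2h$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the $Hd$ columns with the largest $\ell_1$ norms. If $H=p$, then $\Delta''=0$. Otherwise $H\ge\alpha/\nu$, and $\|\Delta''\|_1\le d\alpha/(Hd)\le\nu$ because the absolute entries of $\Delta$ sum to at most $d\alpha$. In both cases
\begin{equation}\label{light}
\|\Delta''\|_l\le\nu H^{1-\theta}\qquad\text{for all }l.
\end{equation}
Also $\|\Delta'\|_2\le\nu\sqrt H$. Therefore $\|\Delta\|_2^2\le8\omega$, where $\omega=\alpha\beta\wedge h\nu^2\ge\nu^2$.

\emph{Case $l\ge2$.} Take $(a,b)=(\alpha,\omega/\alpha)$, so that $b\le\beta$. If $\alpha\le\nu$, then $ab\le\nu^2$. Otherwise $b\le\nu$ and $ab\le p\nu^2$. Moreover $a/b=(\alpha/\beta)\vee\{\alpha^2/(h\nu^2)\}$ lies in $[1/d,D]$ by \eqref{rel}. The pair is admissible, and \eqref{RT} gives $\|\Delta\|_l\le\alpha^{1-2\theta}(8\omega)^\theta\le3a^{1-\theta}b^\theta$.

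\emph{Case $l\le2$, $\beta\le\nu$.} The pair $(a,b)=(\omega/\beta,\beta)$ has $1\le a/b\le\alpha/\beta$ and is admissible. By \eqref{RT}, $\|\Delta\|_l\le\beta^{2\theta-1}(8\omega)^{1-\theta}\le3a^{1-\theta}b^\theta$.

\emph{Case $l\le2$, $\beta>\nu$.} We use the sorting argument of \cite{CT}. Let $u$ be supported on the columns kept in $\Delta'$. Split it into pieces $u^{(1)},\dots,u^{(H)}$ of $d$ coordinates each, in decreasing order of magnitude. Applied to a $d\times d$ submatrix, \eqref{RT} gives $\|\Delta u^{(1)}\|_l\le\beta^{2\theta-1}\nu^{2-2\theta}\|u\|_l$. For $i\ge2$,
\[
\|\Delta u^{(i)}\|_l\le d^{\theta-1/2}\nu\|u^{(i)}\|_2\le d^\theta\nu\|u^{(i)}\|_\infty\le\nu\|u^{(i-1)}\|_l .
\]
H\"older's inequality bounds the sum of these terms by $\nu H^{1-\theta}\|u\|_l$. Together with \eqref{light},
\[
\|\Delta\|_l\le\beta^{2\theta-1}\nu^{2-2\theta}+2\sqrt2\,\nu h^{1-\theta}.
\]
The first term is the value of $a^{1-\theta}b^\theta$ at the admissible pair $(\nu^2/\beta,\beta)$. If $\alpha\ge\nu$, then $\nu h^{1-\theta}$ is its value at the admissible pair $(h\nu,\nu)$. If $\alpha<\nu$, then $h=1$ and $\nu$ is at most the first term.
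\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.det}]
Let $E=\tilde A-A$ and $F_j=T_j(A+E)-T_j(E)$. Since $z=S_{\lambda_J}(z)+\sum_{j<J}T_j(z)$ and $S_{\lambda_J}(E)=0$, we have $A=S_{\lambda_J}(\tilde A)+\sum_jF_j$. Hence $\hat A-A=\sum_j(\hat F_j-F_j)$, a telescoping decomposition of the kind used in real interpolation \cite{BL}.

The function $T_j$ is 1-Lipschitz and bounded by $\lambda_{j+1}$. Thus, entrywise,
\[
|F_j|\le|A|\wedge2\lambda_{j+1}\le2|A|^q\lambda_{j+1}^{1-q},
\]
and the objective in \eqref{est} is at most $2\lambda_{j+1}^{1-q}$ at $F_j$. Furthermore $F_j$ is feasible, because $\|T_j(E)\|_\sq\le2\nu_j$ by \eqref{cond}. It follows that
\[
\|\hat F_j-F_j\|_\infty\le4s_1\lambda_{j+1}^{1-q},\qquad\|\hat F_j-F_j\|_1\le4s_2\lambda_{j+1}^{1-q},\qquad\|\hat F_j-F_j\|_\sq\le4\nu_j .
\]
Apply Lemma~\ref{lem.norm} and sum over $j$.
\end{proof}

Under (G), the covariance matrix of any finite collection of distinct $X_t$ has its spectrum in $[\kappa^{-1},\kappa]$. This applies in particular to $\Gamma$. From $A\Gamma A^\top+\Sigma_\eps=\var(X_t)$ we obtain $\Sigma_\eps\preceq\kappa I_d$ and $\|A\|_2\le\kappa$. We also use the following bound for a standard Gaussian vector $\zeta$ and a square matrix $B$; see \cite[Example 2.12]{BLM}:
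\begin{equation}\label{HW}
P\big(|\zeta^\top B\zeta-\operatorname{tr}B|>2\|B\|_F\sqrt y+2\|B\|_2\,y\big)\le2e^{-y}.
\end{equation}
In the proofs of both propositions, $\hat\Gamma_h=|\mathcal I_h|^{-1}\sum_{t\in\mathcal I_h}W_{t-1}W_{t-1}^\top$.

\begin{proof}[Proof of Proposition~\ref{prop.max}]
We first show that the intervals are nearly independent, by the argument of \cite{DMS}. Let $F=2\pi f$. Then $F^{-1}$ is a trigonometric polynomial of degree at most $p$, $\|I_d-F^{-1}/\kappa\|_2\le\rho$, and $F=\kappa^{-1}\sum_{i\ge0}(I_d-F^{-1}/\kappa)^i$. Terms with $ip<g$ do not contribute to the $g$th Fourier coefficient. Hence $\|\operatorname{Cov}(X_{t+g},X_t)\|_2\le\kappa\rho^{g/p}$.

For $n\ge n_0$, the observations entering different $\hat\Gamma_h$ are at least $n/(8H)$ time points apart. Let $V$ be their joint covariance matrix and $V_0$ its block diagonal part. Then
\[
\|V_0^{-1/2}(V-V_0)V_0^{-1/2}\|_F\le\kappa^2nd\,\rho^{n/(8Hp)}\le D^{-\gamma}
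\]
for $n\ge n_0$, since $n/p\ge n^\delta\log d$. By Pinsker's inequality, the total variation distance between $N(0,V)$ and $N(0,V_0)$ is at most $D^{-\gamma}/2$.

Fix a unit vector $\vartheta$ and a coordinate $i$. We can write $(W_{t-1,i})_{t\in\mathcal I_h}=B_1\zeta$ and $(\vartheta^\top W_{t-1})_{t\in\mathcal I_h}=B_2\zeta$ with $\|B_1\|_2^2\le\kappa$, $\|B_2\|_2^2\le p\kappa$ and $\|B_2\|_F^2\le n_h\kappa$. Apply \eqref{HW} to $B_1^\top B_2$ and $B_2^\top B_2$ with $y=hx$, noting that $phx\le n_h$ for $n\ge n_0$. For any fixed $\vartheta$ this gives, with probability at least $1-4De^{-hx}$,
\begin{equation}\label{fresh}
\|(\hat\Gamma_h-\Gamma)\vartheta\|_\infty\le4\kappa\|\vartheta\|_2\sqrt{hx/n_h},\qquad\vartheta^\top\hat\Gamma_h\vartheta\le5\kappa\|\vartheta\|_2^2 .
\end{equation}
Let $\Omega$ be the event that \eqref{fresh} holds for every $h$ and every column $\vartheta$ of $S_{\tau_{h-1}}(Q_{h-1})$. Under $N(0,V_0)$ these columns are independent of $\hat\Gamma_h$. Thus $P(\Omega^c)\le8D^2e^{-x}+D^{-\gamma}/2$.

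Work on $\Omega$. Let $r_h$ be the $j$th column of $Q_h$ and let $\vartheta_h=S_{\tau_h}(r_h)$. We claim that $\|\vartheta_h\|_2\le\rho^h$, which is clear for $h=0$. By construction,
\[
r_h=(I_D-\Gamma/\kappa)\vartheta_{h-1}+\big[(r_{h-1}-\vartheta_{h-1})-\kappa^{-1}(\hat\Gamma_h-\Gamma)\vartheta_{h-1}\big].
\]
By induction, the bracket lies in the cube $[-\tau_h,\tau_h]^D$ and the first term has Euclidean norm at most $\rho^h$. Since $\|\vartheta_h\|_2$ is the distance from $r_h$ to this cube, the claim follows. Consequently,
\[
\|Q_H\|_{\max}\le\tau_H+\rho^H\le C\sqrt{x/n},\qquad\sum_tz_{t,j}^2\le\sum_h\frac{5\rho^{2h-2}}{\kappa n_h}=:\bar v\le\frac Cn .
\]
For real $y$, the partial products of $\exp(y\eps_{t,i}z_{t,j}-\kappa y^2z_{t,j}^2/2)$ form a supermartingale. Hence $P(\{|Z_{ij}|>\sqrt{2\kappa\bar vx}\}\cap\Omega)\le2e^{-x}$. The assertion now follows from \eqref{IV}, the bound $\|AQ_H\|_{\max}\le M\|Q_H\|_{\max}$, and $10D^2e^{-x}\le D^{-\gamma}/2$.
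\end{proof}

The next lemma uses the standard embedding of a Toeplitz matrix in a circulant.

\begin{lem}\label{lem.cov}
Under (G), for $m\ge1$ and $y\ge d+\log(2p)$, with probability at least $1-e^{-y}$,
\[
\Big\|\sum_{t=1}^mW_tW_t^\top-m\Gamma\Big\|_2\le C(\sqrt{mpy}+py).
\]
\end{lem}

\begin{proof}
Take a window of $m'$ consecutive observations and replace all others by zero. Let $U$ be the sum over all integers $t$ of the resulting matrices $W_tW_t^\top$. Then $\|EU\|_2\le\kappa m'$, and $U$ is block Toeplitz, say with blocks $U(k)$, $|k|<p$. Embedding $U-EU$ in a block circulant shows that its norm is at most the maximum, over $2p-1$ Fourier frequencies $\omega$, of
\[
\Big\|\sum_{|k|<p}\{U(k)-EU(k)\}e^{ik\omega}\Big\|_2 .
\]
For real unit vectors $u,u'$, the real and imaginary parts of the corresponding bilinear form are centered versions of sums $\sum_{t,t'}c_{tt'}(u^\top X_t)(u'^\top X_{t'})$. Here $(c_{tt'})$ has Frobenius norm at most $\sqrt{2pm'}$ and spectral norm at most $2p$. We apply \eqref{HW} and take a union bound over the frequencies and over $1/4$-nets of size $9^d$. This gives $\|U-EU\|_2\le C(\sqrt{m'py}+py)$ with probability at least $1-e^{-y}/3$.

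Now let $U$ belong to the window $\{2-p,\dots,m\}$, and let $U_-$ and $U_+$ belong to its first and last $p-1$ points. Then $\sum_{t=1}^mW_tW_t^\top=U-U'$ with $0\preceq U'\preceq U_-+U_+$. On the three events just described, $\|U'\|_2+\|EU'\|_2\le Cpy$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.gauss}]
The instruments are predictable, and $\sum_tz_tz_t^\top=vI_D$ holds surely. For fixed $B\in\R^{d\times D}$, successive conditioning shows that $\exp\sum_t(\eps_t^\top Bz_t-z_t^\top B^\top\Sigma_\eps Bz_t/2)$ has mean one. Equivalently,
\[
E\exp\{\operatorname{tr}(B^\top Z)\}=\exp\{v\operatorname{tr}(B^\top\Sigma_\eps B)/2\}.
\]
This identifies the law of $Z$.

It remains to bound $R=-AQ_H$. Apply Lemma~\ref{lem.cov} to all $2H+1$ intervals with $y=d+(\gamma+2)\log n$. With probability at least $1-D^{-\gamma}/2$, for all $h$,
\[
\|\hat\Gamma_h-\Gamma\|_2\le C\eta^2\sqrt{\log n},\qquad\Big\|\sum_{t\in\mathcal J_h}W_{t-1}W_{t-1}^\top\Big\|_2\le Cn\eta^4\log n .
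\]
For $n\ge n_0$ this implies $\Theta=\hat\Gamma_0^{-1}$, $\|\Theta\|_2\le2\kappa$, $\|I_D-\hat\Gamma_h\Theta\|_2\le\eta/2$ and $\|\Theta\hat\Gamma_h\Theta\|_2\le4\kappa$.

Suppose that $\|Q_{h-1}\|_2\le\eta^{h-1}$. Then $N^{-1}Q_{h-1}^\top\Theta\hat\Gamma_h\Theta Q_{h-1}\preceq v_hI_D$, so no instrument on $\mathcal I_h$ is replaced by zero. Hence
\[
\|Q_h\|_2=\Big\|(I_D-\hat\Gamma_h\Theta)Q_{h-1}-\sum_{t\in\mathcal J_h}W_{t-1}z_t^\top\Big\|_2\le\frac{\eta^h}2+\sqrt{Cn\eta^4v_h\log n}\le\eta^h .
\]
By induction $\|Q_H\|_2\le n^{-3/2}$, and therefore $\|R\|_F\le\sqrt d\,\kappa n^{-3/2}\le\kappa/n$.
\end{proof}

\begin{lem}\label{lem.soft}
Let $Z$ be a centered Gaussian $d\times D'$ matrix with $D'\ge d$ and $\var(\operatorname{vec}Z)\preceq I$. For $\lambda\ge0$ and $m\ge2\vee\log D'$,
\[
P\big(\|S_\lambda(Z)\|_2>C(\sqrt{D'}e^{-\lambda^2/16}+\sqrt m)\big)\le e^{-m}.
\]
\end{lem}

\begin{proof}
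We use the Maurey--Pisier argument \cite{Pis}. Let $Z'$ be an independent copy of $Z$, and let $Z_\varphi=Z\sin\varphi+Z'\cos\varphi$. For each $\varphi$, the pair $(Z_\varphi,dZ_\varphi/d\varphi)$ has the law of $(Z,Z')$. Integrate the derivative of $S_\lambda(Z_\varphi)$ over $[0,\pi/2]$. Since $ES_\lambda(Z')=0$, Jensen's inequality gives
\[
E\|S_\lambda(Z)\|_2^m\le(\pi/2)^mE\|\Xi\circ Z'\|_2^m\le(\pi/2)^mE\|\Xi\circ G\|_2^m .
\]
Here $\Xi_{ij}=\mathds1(|Z_{ij}|>\lambda)$, $\circ$ is the entrywise product, and $G$ has i.i.d.\ standard normal entries and is independent of $Z$. The second inequality holds because $G$ can be realized as $Z'$ plus an independent centered Gaussian matrix.

Let $\sigma(\Xi)$ be the largest Euclidean norm of a row or column of $\Xi$. Theorem~3.1 of \cite{BvH} gives $E(\|\Xi\circ G\|_2\mid\Xi)\le C\{\sigma(\Xi)+\sqrt{\log D'}\}$ for any $0$--$1$ matrix $\Xi$. By Gaussian concentration, the conditional $L_m$ norm is at most $C\{\sigma(\Xi)+\sqrt m\}$.

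If $\lambda\le2$, use $\sigma(\Xi)\le\sqrt{D'}$. If $\lambda>2$, then $\Xi\le|S_{\lambda/2}(Z)|$ entrywise. The Euclidean norm of a row or column of $S_{\lambda/2}(Z)$ is a 1-Lipschitz function of a standard Gaussian vector, and its second moment is at most $D'e^{-\lambda^2/8}$. Its $L_m$ norm is therefore at most $\sqrt{D'}e^{-\lambda^2/16}+C\sqrt m$. The maximum over rows and columns costs a factor $(2D')^{1/m}\le C$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
(i) Let $L=\log(ep)$, $\sigma^2=\kappa v$, $x_0=0$ and $x_j=2^j\sqrt L$ for $j\ge1$. Let $J$ be the first index with $x_J\ge C_1\sqrt{\log D}$, and set
\[
\lambda_j=\sigma x_j,\qquad\nu_j=C_2\,\sigma\sqrt d\,\min\{\sqrt L,\ \sqrt p\,e^{-c_1x_j^2}\},\qquad c_1=\frac1{16}\wedge\frac1{4C_1^2}.
\]
We first verify \eqref{cond}. For $j<J$ we have $\sqrt De^{-c_1x_j^2}\ge D^{1/4}\ge\sqrt{\log D}$. Apply Lemma~\ref{lem.soft} at each level $x_j$ to $Z/\sigma$ with $m=C\log D$. Apply it also to each of the at most $e^{dL}$ submatrices with $d$ columns, now with $m=CdL$. The remainder $R$ changes each norm in \eqref{cond} by at most $\|R\|_F\le\kappa/n\le\sigma$. Combine these facts with the Gaussian tail bound for $\|Z\|_{\max}$. For sufficiently large $C_1$ and $C_2$, \eqref{cond} then holds with probability at least $1-D^{-\gamma}$.

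We now bound the sum in Theorem~\ref{thm.det}. For $y\ge0$, let $g(y)=\Psi_l(s_1n^{q/2},s_2n^{q/2},\sqrt d\,e^{-y})$. Let $j_0\ge1$ be the first index with $c_14^{j_0}\ge1$. For $j\ge j_0$ we have $\sqrt p\,e^{-c_1x_j^2}\le e^{-c_1x_j^2/2}$. By homogeneity,
\begin{equation}\label{sum}
\sqrt n\,\|\hat\A-\A\|_l\le C\sqrt L\,g(0)+C\sum_{j\ge j_0}x_j^{1-q}g(c_1x_j^2/2).
\end{equation}
Since $\sqrt d\,\phi(r)\le D\wedge dr$ on $[1/d,D]$,
\[
g(y)=\max_{1/d\le r\le D}r^{-1/l}a(r)\min\{1,e^{\Lambda(r)-1-y}\}.
\]
For $r<1/k_2$ we have $a(r)=k_2r$ and $\Lambda(r)\le\log(ed/k_2)\le2\Lambda(1/k_2)$. For $r>k_1$ we have $a(r)=k_1$ and $\Lambda(r)\le\log(eD/k_1)\le2\Lambda(k_1)+\log p$. Moving $r$ to the nearest point of $[1/k_2,k_1]$ thus does not decrease $r^{-1/l}a(r)$, and it decreases $\Lambda(r)$ by at most a factor $2L$. Also $y/\Lambda\le e^{y-\Lambda}$ for $y\ge\Lambda\ge1$. Hence
\begin{equation}\label{gbound}
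g(0)\le\sqrt n\,\psi_l,\qquad y^{(1-q)/2}g(y)\le\sqrt{2Ln}\,\psi_l\quad(y>0).
\end{equation}

Write $g=g_1\vee g_2\vee g_3$, according to the ranges $[1/d,1]$, $[1,p]$ and $[p,D]$ of $r$. On each range, the logarithm of the function being maximized is a minimum of affine functions of $(\log r,y)$. So $\log g_i$ is concave. It is also continuous and non-increasing, and it tends to $-\infty$. Choose $y_i>0$ with $g_i(y_i)=g_i(0)/e$. Then $g_i(y)\le e^2g_i(y_i)e^{-y/y_i}$ for all $y\ge0$. As the $x_j$ grow geometrically,
\[
\sum_{j\ge1}x_j^{1-q}g_i(c_1x_j^2/2)\le Cy_i^{(1-q)/2}g_i(y_i).
\]
Together with \eqref{sum} and \eqref{gbound}, this proves (i).

(ii) The first claim follows from Proposition~\ref{prop.max} and Theorem~\ref{thm.det} with $J=1$, $\nu_0=\infty$ and $\lambda_1=C\sqrt{\log(D)/n}$. For the second, note that $k_1k_2/\cl{k_1/k_2}\ge(k_1/p)\vee k_2$. The additional condition therefore forces $k_i=s_in^{q/2}$ for $i=1,2$. At $r=k_1/k_2$ it gives $a(r)=k_1$ and $\Lambda(r)\ge(\delta/2)\log d$. It remains to use $\log D\le L\log d$.
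\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
We follow the combination of Assouad's and Le Cam's methods in \cite{CZ}, with unequal row and column degrees and with several lags. The $\chi^2$ calculations are standard in sparse detection; see \cite{Ver,CCT}.

\emph{Parameters.} Let $r$ attain the maximum in \eqref{psi} and let $\Lambda=\Lambda(r)$. For a small $c_0\in(0,1)$, put
\[
\mu=c_0\sqrt{\Lambda/n},\qquad a=1\vee\Lambda^{-q/2}a(r),\qquad b=1\vee\Lambda^{-q/2}a(r)/r .
\]
Then $\mu a^{1-1/l}b^{1/l}\ge c_0\psi_l$. By the assumption of the theorem, $c_0$ can be chosen so that $a\mu\le1/4$, and so that also $b\mu\le1/4$ if $d>n$ or $s_1=s_2$. In particular $\mu\le1$, which gives $a\mu^q\le s_1$ and $b\mu^q\le s_2$. The function $ab/\cl{a/b}=ab\wedge(b^2\vee ab/p)$ is non-decreasing in $a$ and $b$. Therefore
\[
ab/\cl{a/b}\le a(r)^2/\phi(r)^2=de^{2-2\Lambda}.
\]
Define the integers
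\begin{gather*}
h=\lfloor\cl{a/b}\rfloor,\qquad u=\Big\lceil\frac{(a/h)\wedge b}{24}\Big\rceil,\qquad w=\Big\lceil\frac{(a/h)\vee b}{24}\Big\rceil,\\
m_0=\lfloor d/2\rfloor,\qquad m=\lceil m_0/2\rceil,\qquad K=\lceil m_0u/w\rceil .
\end{gather*}
Since $a/h\ge1$ and $b\ge1$, we have $uw\le ab/h\le2de^{2-2\Lambda}$ and $w\le1\vee d/6\le m_0/2$. It follows that $2u\le K\le m_0$ and $K\le2m_0u/w$.

\emph{Prior.} Draw $(\mathcal S_1,\dots,\mathcal S_m)$ uniformly among the tuples of $u$-element subsets of $\{1,\dots,K\}$ that use no element more than $w$ times. Any $m-1$ such sets saturate at most $(m-1)u/w\le K/2$ elements. Hence such tuples exist, and given the other sets, $\mathcal S_i$ is a uniform $u$-subset of a set of size $K'\ge K/2$. Form the $m\times K$ matrix with rows $\pm\mu\mathds1_{\mathcal S_i}$, where the signs are independent and uniform. Let $G_1,\dots,G_h$ be independent copies of this matrix, and stack them into the $hm\times K$ matrix $G$.

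All non-zero entries of the $A_k$ are placed in the first $m_0$ rows and the last $m_0$ columns.
\begin{itemize}
\item If $a\le b$, then $h=1$ and $A_1$ contains $G_1$. Rows of $A$ have at most $u\le a$ non-zero entries and columns at most $w\le b$.
\item If $a>b$, then $A_k$ contains $G_k^\top$ for $k\le h$. Rows of $A$ have at most $hw\le a$ non-zero entries and columns at most $u\le b$.
\end{itemize}
In both cases $\sum_k\|A_k\|_\infty\le a\mu$, so $A\in\mathcal M(q,s_1,s_2,M,p)$. Summed over the lags, each column has at most $a\vee b$ non-zero entries, and $\sum_k\|A_k\|_1\le(a\vee b)\mu$. Hence $A\in\mathcal M^{(2)}(q,s,M,p)$ if $s_1=s_2=s$.

Furthermore, $\sum_k\|A_k\|_2\le h\mu\sqrt{uw}\le1/4$. This follows from $a\mu\le1/4$ if $a>b$, from $b\mu\le1/4$ if $a\le b$ and $d>n$, and from $\mu^2uw\le2c_0^2d/n$ otherwise. The matrix $B(z)=\sum_kA_kz^k$ has square zero, so $\{I_d-B(z)\}^{-1}=I_d+B(z)$. With $\Sigma_\eps=I_d$, the process is therefore stable and satisfies (G) with $\kappa=2$.

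\emph{Testing one sign.} The last $m_0$ components of $X_t$ are standard Gaussian white noise. We reveal their entire past and all rows of $G$ but one. The remaining row is $\beta=\pm\mu\mathds1_{\mathcal S}$. After the known contributions are subtracted, a sufficient statistic consists of $n$ i.i.d.\ pairs $(x,y)$ with a density $p_\beta$. Let $\beta'$ be an independent copy of $\beta$ with the same sign.
\begin{itemize}
\item If $a\le b$, then $x\sim N(0,I_K)$ and $y\mid x\sim N(\beta^\top x,1)$. Let $p_0$ be the density under which $y\sim N(0,1+u\mu^2)$ is independent of $x$. Gaussian integration gives $\int p_\beta p_{\beta'}/p_0=\{1-\beta^\top\beta'/(1+u\mu^2)\}^{-1}$.
\item If $a>b$, then $x\sim N(0,1)$ and $y\mid x\sim N(x\beta,I_K)$. Let $p_0$ correspond to $\beta=0$. Then $\int p_\beta p_{\beta'}/p_0=(1-2\beta^\top\beta')^{-1/2}$.
\end{itemize}
Since $0\le\beta^\top\beta'=\mu^2|\mathcal S\cap\mathcal S'|\le1/16$, both expressions are at most $\exp(2\mu^2|\mathcal S\cap\mathcal S'|)$. The overlap is hypergeometric, so its moment generating function is bounded by the binomial one \cite{Hoe}. Moreover $u^2/K'\le6uw/d\le12e^{2-2\Lambda}$. The laws $P_\pm$ of the sample given the sign thus satisfy
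\[
1+\chi^2(P_\pm,p_0^{\otimes n})\le\exp\big\{12e^{2-2\Lambda}(e^{2c_0^2\Lambda}-1)\big\}\le\exp(12e^2c_0^2)\le1.01
\]
for small $c_0$. The total variation distance between $P_+$ and $P_-$ is then at most $1/10$. Every guess of the sign is wrong with probability at least $9/20$.

\emph{Loss.} Let $\hat G$ be formed from the entries of $\hat A$ at the positions of $G$. Guess each sign by the sign of the corresponding row sum of $\hat G$. The number $N_e\le hm$ of errors has mean at least $9hm/20$, so $P(N_e\ge hm/4)\ge1/4$. On this event, multiplying by the vector of ones gives, for every $l_0\in[1,\infty]$,
\[
\|\hat G-G\|_{l_0}\ge u\mu(N_e/K)^{1/l_0}\ge\frac{u\mu}{16}\Big(\frac{hw}u\Big)^{1/l_0}.
\]
If $a\le b$, take $l_0=l$ and use $u\ge a/24$ and $w\ge b/24$. If $a>b$, take $1/l_0=1-1/l$, so that $\|\hat G^\top-G^\top\|_l=\|\hat G-G\|_{l_0}$, and use $hw\ge a/24$ and $u\ge b/24$. In both cases
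\[
\|\hat\A-\A\|_l\ge\mu a^{1-1/l}b^{1/l}/384\ge c_0\psi_l/384 .
\]
The supremum over the class is at least the average under the prior.
\end{proof}

\end{document}
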